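# Importance Weighting as Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Domke and Sheldon showed that the looseness of the importance weighted evidence lower bound is a KL-divergence between two distributions over $M$ copies of the latent variable. We reduce it to divergences over a single copy. The looseness equals the cost of a rejection sampler with acceptance rate $1/M$, plus a non-negative remainder that is at most quadratic in the looseness for $M/2$ samples. With a randomized acceptance rate, that cost determines the looseness up to a universal factor, for every model, proposal and $M$. As a second contribution, we remove the moment assumptions from the asymptotic theory. We give an expansion to all orders with sharp remainder constants, and find the leading behavior of the joint, marginal and conditional divergences, including when the weights have infinite variance.

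## 1 Introduction

Given a model $p(\mathbf z,\mathbf x)$ and data $\mathbf x$, probabilistic inference asks for samples from, or expectations under, the posterior $\pi(\mathbf z)=p(\mathbf z\mid\mathbf x)$. Variational inference (VI) fits a tractable distribution $q$ using the identity

$$\log p(\mathbf x)=\mathbb E\log R+\mathrm{KL}[q\|\pi],\qquad R=\frac{p(\mathbf z,\mathbf x)}{q(\mathbf z)},\quad \mathbf z\sim q. \tag{1}$$

The first term is the evidence lower bound (ELBO). Importance weighted VI (IWVI) replaces $R$ by the average $R_M$ of $M$ independent copies and maximizes the IW-ELBO, $\mathbb E\log R_M$ [4]. We write

$$G_M=\log p(\mathbf x)-\mathbb E\log R_M$$

for its looseness.

The main theorem of Domke and Sheldon [10] identifies $G_M$ as a KL-divergence between two augmented distributions on $(\mathbf z_1,\dots,\mathbf z_M)$. The coordinates are coupled through self-normalization, so it is hard to read off from this divergence how $q$ itself is compared with $\pi$. Their asymptotic theorem gives an answer when $R$ has more than two moments and $\mathbb E[1/R_M]$ is eventually bounded: then $MG_M\to\mathbb V[R]/(2p(\mathbf x)^2)$. But this says nothing at a given $M$, and the variance is already infinite when a Gaussian $q$ has half the variance of a Gaussian posterior.

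Our first contribution is a finer decomposition (Thm. 1). Up to a second-order error, the augmented distribution is a product of the accepted and rejected laws of a soft rejection sampler. To the same accuracy, $G_M$ equals

$$S_M=M\,\mathrm{KL}\Big[q\,\Big\|\,\big(1-\tfrac1M\big)q+\tfrac1M\pi\Big], \tag{2}$$

a multiple of Lee's skew divergence [17]. For even $M$,

$$S_M\le G_M\le S_M+\tfrac34\,G_{M/2}^2,$$

and $3/4$ is optimal. The guarantee for inference improves as well. The augmented divergence and Pinsker's inequality bound the total variation error of importance resampling by $\sqrt{G_M/2}$. We obtain $\sqrt{G_M/(2M)}+2G_M$, with optimal constants (Thm. 2).

Earlier work extended the decomposition of [10] to other unbiased estimators [11], still on an augmented space. The expansions of $G_M$ that we know of assume more than two moments of $R$ [7, 10, 18, 20], or a particular high-dimensional form for its law [7].

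Our second contribution is an asymptotic theory whose only hypothesis is that the IW-ELBO is finite for some $M$ (Thms. 3 and 4). It contains the variance limit as a special case. For heavy-tailed weights it gives the exact rate, the constant, and the fraction of the looseness that is due to error in the posterior approximation.

## 2 Variational Inference with Importance Weights

Throughout, $0<p(\mathbf x)<\infty$, and $q$ and $\pi$ have the same null sets. Without the second condition, either $R$ is biased or the IW-ELBO is $-\infty$ for every $M$.

Let $W=\pi(\mathbf z)/q(\mathbf z)=R/p(\mathbf x)$ with $\mathbf z\sim q$, so that $W>0$ and $\mathbb EW=1$. Let $W_1,W_2,\dots$ be independent copies and $\Sigma_n=W_1+\dots+W_n$. Then $G_M=-\mathbb E\log(\Sigma_M/M)\in[0,\infty]$.

Draw $M$ points from $q$, select one with probability proportional to its weight, and move it to the first position. Call the resulting law $q_M(\mathbf z_{1:M})$. Its marginal $q_M(\mathbf z_1)$ is the law produced by self-normalized importance sampling (NIS). Theorems 1 and 2 of [10] state that

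$$q_M(\mathbf z_{1:M})=\frac{p_M(\mathbf z_{1:M})}{\frac1M\sum_m W(\mathbf z_m)},\qquad p_M(\mathbf z_{1:M})=\pi(\mathbf z_1)q(\mathbf z_2)\cdots q(\mathbf z_M), \tag{3}$$

and

$$G_M=\mathrm{KL}[q_M\|p_M]=\underbrace{\mathrm{KL}[q_M(\mathbf z_1)\|\pi]}_{K_M}+\underbrace{\mathrm{KL}[q_M(\mathbf z_{2:M}\mid \mathbf z_1)\|q(\mathbf z_{2:M})]}_{C_M}. \tag{4}$$

The marginal divergence $K_M$ measures the error of inference. The conditional divergence $C_M$ is the price of the augmentation.

## 3 Rejection Sampling

In NIS, a point of weight $W$ is selected with probability $W/(W+\Sigma)$, where $\Sigma$ is the total weight of the other points. Replacing $\Sigma$ by a constant decouples the points. The result is the acceptance rule of variational rejection sampling, due to Grover et al. [12].

### 3.1 A generative process for the looseness

For $v\in(0,1)$, let $b_v>0$ be the unique solution of $\mathbb E[W/(W+b_v)]=v$.

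> **Algorithm 1.** A generative process for $r_v$ and $s_v$.
> 1. Draw $\mathbf z\sim q$.
> 2. Accept it with probability $W(\mathbf z)/(W(\mathbf z)+b_v)$, and otherwise reject it.

The laws of an accepted and of a rejected point are

$$r_v=\frac{\pi}{v\,(W+b_v)},\qquad s_v=\frac{b_v\,q}{(1-v)(W+b_v)}.$$

On average there are $(1-v)/v$ rejections per acceptance. We define the cost of the sampler as

$$D_v=\mathrm{KL}[r_v\|\pi]+\frac{1-v}{v}\,\mathrm{KL}[s_v\|q].$$

This is always finite, since both density ratios are bounded.

**Theorem 1 (IWVI as rejection sampling).** *Let $M\ge2$, $r=r_{1/M}$ and $s=s_{1/M}$.*

*(a) The looseness decomposes exactly as*

$$G_M=\underbrace{\mathrm{KL}[r\|\pi]+(M-1)\,\mathrm{KL}[s\|q]}_{D_{1/M}}+\underbrace{\mathrm{KL}\big[q_M(\mathbf z_{1:M})\,\big\|\,r(\mathbf z_1)s(\mathbf z_2)\cdots s(\mathbf z_M)\big]}_{\Delta_M}. \tag{5}$$

*(b) We have*

$$S_M\le D_{1/M}\le G_M\le S_M+\tfrac34\,G_{\lfloor M/2\rfloor}G_{\lceil M/2\rceil}. \tag{6}$$

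*In particular, $\Delta_M\le\frac34G_{\lfloor M/2\rfloor}G_{\lceil M/2\rceil}$. No smaller universal constant can replace $3/4$ in Eq. 6.*

*(c) Let $V\sim\mathrm{Beta}(2,M-1)$, and let $\gamma=0.577\ldots$ be Euler's constant. Then*

$$G_M\le\mathbb E D_V\le\min\{10\,G_M,\ G_M+\gamma\}. \tag{7}$$

All proofs are in the appendix. The bounds do not depend on the dimension or on any moment, so they hold uniformly over a variational family.

Part (b) is the accurate statement when the IW-ELBO is reasonably tight. Part (c) also covers the opposite situation, where one weight dominates the batch. It shows that a maximizer of the IW-ELBO over any family minimizes $\mathbb ED_V$ to within a factor of 10, and also to within $\gamma$ nats. We do not claim that 10 is the best factor.

The divergence $S_M$ is $\mathrm{KL}[q\|\pi]$ at $M=1$, while $MS_M\to\frac12\chi^2(\pi\|q)$. It thus describes the passage from ordinary VI to variance minimization. The latter limit was established for the optimizers of IWVI by Chérief-Abdellatif et al. [5], under fourth-moment conditions.

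### 3.2 Posterior expectations

For a test function with values in $[0,1]$, the bias of the NIS estimate is at most the total variation distance $\mathrm{TV}(q_M(\mathbf z_1),\pi)$. The next result bounds the error of NIS from below and from above.

**Theorem 2.** *Let $M\ge2$.*

*(a) For every convex $\varphi$ on $(0,\infty)$,*

$$\mathbb E_\pi\,\varphi\big(r_{1/M}/\pi\big)\le\mathbb E_\pi\,\varphi\big(q_M(\mathbf z_1)/\pi\big).$$

*(b) We have*

$$\mathrm{TV}\big(q_M(\mathbf z_1),\pi\big)\le\sqrt{\frac{G_M}{2M}}+2\Big(1-\frac1M\Big)G_M. \tag{8}$$

*Neither term can be multiplied by a universal constant smaller than one.*

By (a), Alg. 1 with $M$ proposals per acceptance on average is at least as close to the posterior as NIS with $M$ proposals, in every $f$-divergence. This comparison takes the threshold as already tuned. Jankowiak and Phan [14] show how to tune it, compare the two methods experimentally, and bound the error of the rejection sampler when $\mathbb EW^2<\infty$.

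Agapiou et al. [1] bound the bias of NIS by a multiple of $\mathbb EW^2/M$. Deligiannidis et al. [9] give its asymptotic form, along with error bounds under moment conditions. Eq. 8 instead uses the quantity that IWVI minimizes. The moment-free bounds of Phan et al. [21] concern the divergence of NIS from the proposal, rather than from the posterior.

## 4 Importance Sampling without Variance

Eq. 6 is the first of a sequence of bounds. Fix $M$ and, for $1\le j\le M$, let

$$g_j=-\mathbb E\log\frac{\Sigma_j+M-j}{M}.$$

This is the looseness when all but $j$ weights are replaced by their mean. For $1\le k<M$, put

$$T_k=\binom Mk\sum_{j=1}^k(-1)^{k-j}\binom kj g_j.$$

Each $T_k$ is finite and involves only $k$ samples, and $T_1=S_M$.

**Theorem 3.** *Every $T_k$ is non-negative. If $M=N_1+\dots+N_k$ with $k\ge2$ and positive integers $N_i$, then*

$$0\le G_M-\sum_{j=1}^{k-1}T_j\le\frac{(2k-1)!}{k^{2k}}\binom Mk\prod_{i=1}^k\frac{G_{N_i}}{N_i}. \tag{9}$$

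*Whenever the $N_i$ are equal, the constant is optimal for that $k$ and $M$.*

Nowozin [20] expands $G_M$ in powers of $1/M$, assuming moments of all orders. Eq. 9 assumes none and holds at finite $M$.

We now fix $q$ and let $M$ grow. For sequences, $a_M\sim b_M$ means $a_M/b_M\to1$.

**Theorem 4.** *Suppose that $q\ne\pi$ and that $G_N<\infty$ for some $N$. Then $S_M\to0$, and the three divergences in Eq. 4 satisfy*

$$G_M\sim S_M,\qquad K_M\sim\mathrm{KL}[r_{1/M}\|\pi],\qquad C_M\sim(M-1)\,\mathrm{KL}[s_{1/M}\|q].$$

*Moreover, $\Delta_M=O(S_M^2)$, and $G_M=T_1+\dots+T_{k-1}+O(S_M^k)$ for each fixed $k\ge2$.*

**Corollary 5.** *Under the same assumptions, the following hold.*

*(a) $MG_M\to\mathbb V[R]/(2p(\mathbf x)^2)$, whether the variance is finite or infinite. If it is finite, then $K_M/G_M\to0$.*

*(b) If $\mathbb P(W>t)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, then*

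$$G_M\sim\Gamma(\alpha-1)\Gamma(2-\alpha)\,M\,\mathbb P(W>M),\qquad \frac{K_M}{G_M}\to1-\alpha\big(\psi(1+\alpha)-\psi(2)\big),$$

*where $\psi$ is the digamma function.*

Thus $MG_M$ has a finite limit if and only if $\mathbb V[R]<\infty$ and the IW-ELBO is finite for some $M$. This weakens both hypotheses of Theorem 3 in [10] to necessary ones.

For an example of (b), take $\pi=\mathcal N(0,1)$ and $q=\mathcal N(0,\tau^2)$ with $\tau^2<1/2$. Then $\alpha=1/(1-\tau^2)$, and $\mathbb P(W>t)$ is asymptotic to a constant times $t^{-\alpha}/\sqrt{\log t}$. For $\tau^2=1/3$, the looseness has order $(M\log M)^{-1/2}$, and $K_M/G_M\to3\log2-3/2\approx0.58$. So most of the looseness is error in the posterior approximation, whereas with finite variance that share vanishes.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.

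[2] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[5] B.-E. Chérief-Abdellatif, R. Douc, A. Doucet, H. Marival. On the asymptotics of importance weighted variational inference. arXiv:2501.08477.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

[7] K. Daudel, J. Benton, Y. Shi, A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. arXiv:2210.06226.

[8] K. Daudel, F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035.

[9] G. Deligiannidis, P. E. Jacob, E. M. Khribch, G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

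[10] J. Domke, D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018. arXiv:1808.09034.

[11] J. Domke, D. Sheldon. Divide and couple: using Monte Carlo variational objectives for posterior approximation. *NeurIPS*, 2019.

[12] A. Grover, R. Gummadi, M. Lázaro-Gredilla, D. Schuurmans, S. Ermon. Variational rejection sampling. arXiv:1804.01712.

[13] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[14] M. Jankowiak, D. Phan. Reparameterized variational rejection sampling. arXiv:2309.14612.

[15] S. Karlin, A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 1963.

[16] T. A. Le, M. Igl, T. Rainforth, T. Jin, F. Wood. Auto-encoding sequential Monte Carlo. *ICLR*, 2018.

[17] L. Lee. Measures of distributional similarity. *ACL*, 1999.

[18] C. J. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.

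[19] N. Merhav, I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.

[20] S. Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.

[21] B. Phan, L. Mackey, D. Alvarez-Melis. Universal bounds for self-normalized Kullback–Leibler estimation. arXiv:2610.12851.

## A Appendix

Let $\ell(y)=y-\log(1+y)$, $Y_m=(W_m-1)/M$, $Y=(W-1)/M$ and $\bar W=\Sigma_M/M$. Since $\mathbb EW=1$ and $\ell'(y)=y/(1+y)$,

$$S_M=M\,\mathbb E\ell(Y),\qquad G_M=\mathbb E\ell(\bar W-1),\qquad \ell(y)\ge\frac{y^2}{2(1+y_+)}. \tag{10}$$

### A.1 Proofs for Section 3

**Proof of Theorem 1(a) and (b).** Let $h(v)=-v\log v-(1-v)\log(1-v)$, and define

$$\Psi_v(b)=h(v)+(1-v)\log b-\mathbb E\log(W+b).$$

With $a=W/(W+b_v)$, so that $\mathbb Ea=v$, the definitions give

$$vD_v=\mathbb E\Big[a\log\frac1{v(W+b_v)}+(1-a)\log\frac{b_v}{(1-v)(W+b_v)}\Big]=\Psi_v(b_v). \tag{11}$$

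The derivative of $\Psi_v$ with respect to $\log b$ is $\mathbb E[W/(W+b)]-v$. It is decreasing and vanishes at $b_v$, so $b_v$ maximizes $\Psi_v$. Therefore

$$D_{1/M}\ge M\,\Psi_{1/M}(M-1)=-M\,\mathbb E\log\frac{W+M-1}{M}=S_M.$$

Next, with $b=b_{1/M}$,

$$\log\frac{r(\mathbf z_1)s(\mathbf z_2)\cdots s(\mathbf z_M)}{p_M(\mathbf z_{1:M})}=Mh(1/M)+(M-1)\log b-\sum_{m=1}^M\log\big(W(\mathbf z_m)+b\big).$$

This function is symmetric, and it is integrable under independent draws from $q$. A draw from $q_M$ is a rearrangement of such draws. Hence its mean under $q_M$ is $M\Psi_{1/M}(b)=D_{1/M}$. Subtracting this from $\mathrm{KL}[q_M\|p_M]=G_M$ proves Eq. 5, and so also $D_{1/M}\le G_M$.

For the last inequality in Eq. 6 we use Thm. 3, which is proved independently in A.2. Take $k=2$, $N_1=\lfloor M/2\rfloor$ and $N_2=\lceil M/2\rceil$. The coefficient of $G_{N_1}G_{N_2}$ is

$$\frac{3M(M-1)}{16N_1N_2}\le\frac34,$$

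since $N_1N_2\ge(M^2-1)/4$. For even $M$ it equals $\frac34(1-1/M)$ and is optimal. Thus $3/4$ is the best universal constant. ∎

**Proof of Theorem 1(c).** Let $\xi_m,\xi_m'$ be standard exponential variables, independent of each other and of the weights. Put $U_m=\xi_m/\sum_j\xi_j$. The vector $U$ is uniform on the simplex and independent of $\sum_j\xi_j$.

*Step 1: an identity.* We show that

$$\mathbb ED_V=-\mathbb E\log\sum_mU_mW_m. \tag{12}$$

The map $v\mapsto b_v$ is smooth and strictly decreasing. By Eq. 11 and $\Psi_v'(b_v)=0$,

$$\frac{d}{dv}(vD_v)=\log\frac{1-v}{v}-\log b_v=:\eta(v).$$

Jensen's inequality gives $v\le1/(1+b_v)$, so $\eta\ge0$. For small $v$ we have $b_v\ge1$, and then $0\le vD_v\le h(v)\to0$. Hence $vD_v=\int_0^v\eta$.

The density of $V$ is $M(M-1)v(1-v)^{M-2}$. By Tonelli's theorem,

$$\mathbb ED_V=\int_0^1M(1-v)^{M-1}\eta(v)\,dv=\mathbb E\eta(V_*),$$

where $V_*$ is the minimum of $M$ independent uniform variables.

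Since $\mathbb P(W_m\xi_m/\xi_m'>b)=\mathbb E[W/(W+b)]$, the variable $b_{V_*}$ has the law of $\max_mW_m\xi_m/\xi_m'$. A minimum of independent exponentials is exponential with the summed rate, so this is also the law of $(\sum_mW_m\xi_m)/\xi_1'$. The case $W\equiv1$ shows that $(1-V_*)/V_*$ has the law of $(\sum_m\xi_m)/\xi_1'$. Subtracting expected logarithms gives Eq. 12. The subtraction is legitimate because the latter expected logarithm is finite and the former is less than $+\infty$.

*Step 2: the additive bound.* Fix the weights and put

$$a_m=W_m/\bar W,\qquad X=\sum_mU_ma_m,\qquad B=-\mathbb E_U\log X.$$

Then $\sum_m a_m=M$ and $\mathbb E_UX=1$, and Eq. 12 reads $\mathbb ED_V=G_M+\mathbb EB$. Jensen's inequality gives $B\ge0$. It also gives $\log X\ge\sum_m\frac{a_m}M\log(MU_m)$, whence

$$B\le\sum_{j=1}^{M-1}\frac1j-\log M\le\gamma.$$

*Step 3: a quadratic bound on $B$.* Keep the weights fixed, so that $X$ lies in a compact subinterval of $(0,\infty)$. Integration by parts in $\xi_m$ gives

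$$\mathbb E[(MU_m-1)\log X]=\mathbb E[(\xi_m-1)\log X]=\mathbb E\frac{U_m(a_m-X)}X.$$

Multiply by $a_m/M$ and sum over $m$. With $c_m=\mathbb E[U_m/X]$,

$$\mathbb E[(X-1)\log X]=\frac1M\sum_ma_m^2c_m-\frac1M.$$

Let $X'$ be $X$ with $U_m$ and $U_n$ exchanged. By exchangeability,

$$c_m-c_n=-\frac{a_m-a_n}2\,\mathbb E\frac{(U_m-U_n)^2}{XX'}.$$

So $(a_m)$ and $(c_m)$ are oppositely ordered. Also $\sum_m a_mc_m=1$. Chebyshev's sum inequality with weights $a_m/M$ now gives $\frac1M\sum a_m^2c_m\le\frac1{M^2}\sum a_m^2$. Since $\mathbb E[X\log X]\ge0$,

$$B\le\frac1{M^2}\sum_m(a_m-1)^2\le\frac1{\bar W^2}\sum_mY_m^2\le\frac{2(1+\bar W)}{\bar W^2}\sum_m\ell(Y_m). \tag{13}$$

The second inequality holds because $\bar W$ minimizes $c\mapsto\sum_m(W_m-c)^2$. The third uses Eq. 10 and $Y_m\le\bar W$.

*Step 4: the multiplicative bound.* Let $\rho(w)=3w^2/(1+w)$. By Eq. 13 and $0\le B\le\gamma$,

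$$B\le6\sum_m\ell(Y_m)+\gamma\,\big(1-\rho(\bar W)\big)_+.$$

The function $\rho$ is convex, with $\rho(1)=3/2$ and $\rho'(1)=9/4$. Hence

$$(1-\rho(w))_+\le\Big(\tfrac94(1-w)-\tfrac12\Big)_+\le\tfrac{81}{32}(1-w)_+^2\le\tfrac{81}{16}\,\ell(w-1).$$

As $81\gamma/16<3$, Eq. 10 and part (b) give $\mathbb EB\le6S_M+3G_M\le9G_M$. ∎

**Proof of Theorem 2.** By Eq. 3, $q_M(\mathbf z_1)/\pi(\mathbf z_1)=F(W(\mathbf z_1))$, where

$$F(w)=\mathbb E\frac M{w+\Sigma_{M-1}}. \tag{14}$$

(a) We use the single-crossing argument of Karlin and Novikoff [15]. Write $F(w)=M/(w+\beta(w))$. Then

$$\beta'(w)=\frac{\mathbb E(w+\Sigma_{M-1})^{-2}}{\big(\mathbb E(w+\Sigma_{M-1})^{-1}\big)^2}-1\ge0.$$

On the other hand, $r_{1/M}/\pi=f(W)$ with $f(w)=M/(w+b_{1/M})$. Both $F(W)$ and $f(W)$ have mean one under $\pi$. So either they agree almost surely, or there is $w_0>0$ with $F\ge f$ to its left and $F\le f$ to its right.

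In the second case, let $\varphi'$ be the right derivative. Since $f$ decreases,

$$\varphi(F)-\varphi(f)\ge\varphi'(f)\,(F-f)\ge\varphi'(f(w_0))\,(F-f).$$

The last expression has mean zero under $\pi$, which proves (a).

(b) Jensen's inequality in Eq. 14 gives $F(W)\ge1/(1+Y)$. Using $W=(1+Y)+(M-1)Y$,

$$\mathrm{TV}=\mathbb E\big[W(1-F(W))_+\big]\le\mathbb E\frac{WY_+}{1+Y}=\mathbb EY_++(M-1)\,\mathbb E\frac{Y_+^2}{1+Y}.$$

The term $\mathbb EY_+$ is the total variation distance between $q$ and $(1-\frac1M)q+\frac1M\pi$. By Pinsker's inequality it is at most $\sqrt{S_M/(2M)}$. By Eq. 10, the other term is at most $2(1-1/M)S_M$. Now use $S_M\le G_M$.

To see that the first term is optimal, fix $M$ and let $W=1\pm\sigma$ with equal probabilities. As $\sigma\to0$, Taylor expansion gives $\mathrm{TV}\sim\sigma/(2M)$ and $G_M\sim\sigma^2/(2M)$. So the first term of Eq. 8 is asymptotically exact and the second is negligible.

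For the second term, let $W$ have mean one and take the values $1-\epsilon$ and $1+\sigma^2/\epsilon$. Its variance is $\sigma^2$. As $M\to\infty$, Taylor expansion gives $MG_M\to\sigma^2/2$ and $M(F(w)-1)\to1+\sigma^2-w$. Therefore

$$M\cdot\mathrm{TV}\to\mathbb E[W(1+\sigma^2-W)_+],$$

and this limit tends to $\sigma^2$ as $\epsilon\to0$. The two terms of Eq. 8, multiplied by $M$, tend to $\sigma/2$ and $\sigma^2$. Taking $\sigma$ large completes the proof. ∎

### A.2 Asymptotics

We use three lemmas, proved in A.2.1. The first rests on the classical Laplace representation of the logarithm; see Merhav and Sason [19] for its use with sums of random variables. Daudel and Roueff [8] use Laplace transforms of the weights to study gradients in IWVI. What we need in addition is a sharp bound in each $L^k$ norm. Let $\|\cdot\|_k$ be the $L^k$ norm for the scale-invariant measure $dt/t$ on $(0,\infty)$.

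**Lemma 6.** *Let $X>0$ with $\mathbb EX=1$. Put $\kappa_X(y)=\mathbb E(y-X)_+$ for $y\le1$, and $\kappa_X(y)=\mathbb E(X-y)_+$ for $y>1$. For every convex $\varphi\in C^2(0,\infty)$,*

$$\mathbb E\varphi(X)-\varphi(1)=\int_0^\infty\varphi''(y)\,\kappa_X(y)\,dy. \tag{15}$$

*The function $L_X(t)=\mathbb Ee^{-tX}-e^{-t}$ is non-negative, and for integers $k\ge1$,*

$$\|L_X\|_1=-\mathbb E\log X,\qquad \|L_X\|_k^k\le\frac{(2k-1)!}{k^{2k}}\,(-\mathbb E\log X)^k.$$

**Proof of Theorem 3.** Let $\delta(u)=\mathbb Ee^{-u(W-1)}-1\ge0$. Apply Lemma 6 to $X=(\Sigma_j+M-j)/M$ and substitute $t=Mu$. This gives

$$g_j=\int_0^\infty e^{-Mu}\big((1+\delta)^j-1\big)\frac{du}u. \tag{16}$$

The binomial theorem then gives $T_j=\binom Mj\int e^{-Mu}\delta^j\,du/u\ge0$. Since $G_M=g_M$,

$$G_M-\sum_{j<k}T_j=\int_0^\infty e^{-Mu}\sum_{j=k}^M\binom Mj\delta^j\,\frac{du}u\ge0. \tag{17}$$

Partition $\{1,\dots,M\}$ into blocks of sizes $N_1,\dots,N_k$. Let $n_j$ count the $j$-element subsets that meet every block. The ratio $n_j/\binom Mj$ is the probability that the first $j$ entries of a random permutation meet every block. It is non-decreasing in $j$, and $n_k=\prod_iN_i$. Therefore

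$$\sum_{j\ge k}\binom Mj\delta^j\le\frac{\binom Mk}{\prod_iN_i}\sum_{j\ge k}n_j\delta^j=\frac{\binom Mk}{\prod_iN_i}\prod_{i=1}^k\big((1+\delta)^{N_i}-1\big).$$

Multiplied by $e^{-Mu}$, the last product becomes $\prod_iL_{X_i}(N_iu)$, where $X_i=\Sigma_{N_i}/N_i$. By Hölder's inequality, scale invariance and Lemma 6, its integral is at most

$$\prod_i\|L_{X_i}\|_k\le\frac{(2k-1)!}{k^{2k}}\prod_iG_{N_i}.$$

This proves Eq. 9.

For optimality, let $N_i=N=M/k$, and let $W=1\pm\sigma$ with equal probabilities. Then $\delta(u)=\cosh(\sigma u)-1\ge\sigma^2u^2/2$. The term $j=k$ in Eq. 17 is therefore at least

$$\binom Mk\Big(\frac{\sigma^2}2\Big)^k\frac{(2k-1)!}{M^{2k}}.$$

As $\sigma\to0$ we have $G_N\sim\sigma^2/(2N)$, so the right side of Eq. 9 is asymptotic to this same quantity. ∎

For the marginal and conditional divergences we use the functional $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. It is convex and positively homogeneous. It is also subadditive [3, Ch. 4]: if $Z$ is a bounded non-negative function of independent variables, then $\operatorname{Ent}Z\le\sum_m\mathbb E\operatorname{Ent}^{(m)}Z$, where $\operatorname{Ent}^{(m)}$ integrates over the $m$th variable only.

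**Lemma 7.** *Let $F$ and $f$ be bounded, positive, decreasing $C^1$ functions on $(0,\infty)$, and let $c>0$. Suppose that*

$$\frac{F'(t)F'(y)}{F(y)}\ge c\,\frac{f'(t)f'(y)}{f(y)}\qquad\text{for all }t,y>0.$$

*Then $\operatorname{Ent}F(X)\ge c\operatorname{Ent}f(X)$ for every positive random variable $X$.*

Call $\Phi:(0,\infty)\to(0,\infty)$ *regular* if $\Phi(b)$ is non-increasing and $b^3\Phi(b)$ is non-decreasing. For such a function, $b_M\sim M$ implies $\Phi(b_M)\sim\Phi(M)$.

**Lemma 8.** *For fixed $j\ge0$ and $\epsilon\in(0,1)$, the probability $\mathbb P(\Sigma_{n-j}<(1-\epsilon)n)$ decays exponentially in $n$. If $G_N<\infty$ for some $N$, and $\Phi$ is regular with $\Phi(b)\le1+\log_+(1/b)$, then $\mathbb E\Phi(\Sigma_n)\le(1+o(1))\,\Phi(n)$.*

**Proof of Theorem 4.** Define

$$A(b)=\log(1+b)-\mathbb E\log(W+b),\qquad H(b)=\operatorname{Ent}_\pi\frac1{W+b},\qquad J(b)=\operatorname{Ent}_q\frac1{W+b}.$$

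All three are positive, because $W$ is not constant. By Eq. 15,

$$A(b)=\int_0^\infty\frac{\kappa_W(y)}{(y+b)^2}\,dy, \tag{18}$$

so $A$ is regular. For $F(w)=1/(w+b)$, the kernel in Lemma 7 is $(t+b)^{-2}(y+b)^{-1}$. This decreases in $b$, and increases after multiplication by $b^3$. So $H$ and $J$ are regular too.

If $0<Z\le1/b$ has mean $a$, then $\operatorname{Ent}Z\le a\log\frac1{ab}$. For $H$ we have $a=\mathbb E[W/(W+b)]\le1$, and for $J$ we have $ab\le1$. Together with $A(b)\le\log(1+1/b)$, this gives

$$A(b),\,H(b)\le1+\log_+(1/b),\qquad J(b)\le1/b.$$

Hence Lemma 8 applies to $A$, $H$ and $\min\{J,1\}$.

Write $b=b_{1/M}$. Then $b\to\infty$ and $b/M=\mathbb E[bW/(W+b)]\to1$. Consequently

$$\begin{aligned}
S_M&=MA(M-1)\sim MA(M),\\
\mathrm{KL}[r_{1/M}\|\pi]&=MH(b)\sim MH(M),\\
(M-1)\,\mathrm{KL}[s_{1/M}\|q]&=MbJ(b)\sim M^2J(M).
\end{aligned} \tag{19}$$

*The joint divergence.* We have $(1+\delta)^M-1\le M\big((1+\delta)^M-(1+\delta)^{M-1}\big)$. By Eq. 16 and Lemma 8,

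$$G_M\le M(g_M-g_{M-1})=M\,\mathbb EA(\Sigma_{M-1})\le(1+o(1))\,S_M.$$

With $G_M\ge S_M$, this gives $G_M\sim S_M$. Also $S_M\to0$ by dominated convergence, since $M\ell(Y)\to0$ and $M\ell(Y)\le|W-1|$ for $M\ge2$.

If $N_i\sim M/k$, then $G_{N_i}\sim N_iA(N_i)=O(S_M)$ by regularity. The two remainder estimates now follow from Eqs. 6 and 9.

*The marginal divergence.* By Eq. 14, convexity of $\operatorname{Ent}$, and Lemma 8,

$$K_M\le M\,\mathbb EH(\Sigma_{M-1})\le(1+o(1))\,MH(M).$$

The matching lower bound is Thm. 2(a) with $\varphi(t)=t\log t$.

*The conditional divergence, from above.* Let $M\ge3$ and $\Sigma'=W_3+\dots+W_M$. By Eq. 3, $C_M=\mathbb E\big[W_1\operatorname{Ent}(M/\Sigma_M\mid W_1)\big]$. Subadditivity gives

$$C_M\le M(M-1)\,\mathbb E\big[W_1J(W_1+\Sigma')\big].$$

Given $\Sigma'$, the expectation is at most $J(\Sigma')$ by monotonicity. It is also at most $1$, because $J(t)\le1/t$. By Lemma 8,

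$$C_M\le M^2\,\mathbb E\min\{J(\Sigma'),1\}\le(1+o(1))\,M^2J(M).$$

*The conditional divergence, from below.* KL-divergence is convex, and it is superadditive when its second argument is a product. Hence

$$C_M\ge\mathrm{KL}[q_M(\mathbf z_{2:M})\|q(\mathbf z_{2:M})]\ge(M-1)\,\mathrm{KL}[q_M(\mathbf z_2)\|q]=(M-1)\operatorname{Ent}_q\tilde F(W),$$

where, by Eq. 3, $\tilde F(w)=M\,\mathbb E[W_1/(W_1+\Sigma'+w)]$.

We compare $\tilde F$ with $f(w)=M/(w+M)$. Fix $\epsilon\in(0,1)$. By the law of large numbers, uniformly in $w$,

$$|\tilde F'(w)|\ge\frac{M\,\mathbb E[W_1;\,W_1+\Sigma'\le(1+\epsilon)M]}{(w+(1+\epsilon)M)^2}\ge\frac{1-o(1)}{(1+\epsilon)^2}\,|f'(w)|.$$

Also $\mathbb E[W_1/(W_1+w)]\le1/(1+w)\le f(w)$. Splitting according to whether $\Sigma'\ge(1-\epsilon)M$,

$$\tilde F(w)\le\Big(\frac1{1-\epsilon}+M\,\mathbb P\big(\Sigma'<(1-\epsilon)M\big)\Big)f(w).$$

The second term in parentheses tends to zero by Lemma 8. Apply Lemma 7, note that $\operatorname{Ent}_qf(W)=MJ(M)$, and let $M\to\infty$ and then $\epsilon\to0$. This gives $C_M\ge(1-o(1))M^2J(M)$. Eq. 19 completes the proof. ∎

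**Proof of Corollary 5.** We have shown that $G_M\sim MA(M)$ and $C_M\sim M^2J(M)$. Put $\ell_1(y)=\ell(y)/(1+y)$ and $a_b=\mathbb E[b/(W+b)]$. Direct computation gives

$$A(b)=\mathbb E\ell(W/b)-\ell(1/b),\qquad bJ(b)=\mathbb E\ell_1(W/b)-(a_b\log a_b-a_b+1). \tag{20}$$

Since $b(1-a_b)\to1$, both subtracted terms are asymptotic to $1/(2b^2)$.

(a) By Eq. 18 and monotone convergence, $b^2A(b)\to\int\kappa_W$. By Eq. 15 with $\varphi(y)=y^2$, this integral is $\mathbb V[W]/2$, finite or not.

If it is finite, the bound $\ell_1(y)\le y^2/2$ for $y\ge0$ allows dominated convergence in Eq. 20. This gives $b^3J(b)\to\mathbb V[W]/2$. Hence $C_M/G_M\to1$.

(b) Let $P(t)=\mathbb P(W>t)$, and let $\varphi$ be $\ell$ or $\ell_1$. Their derivatives are $y/(1+y)$ and $\log(1+y)/(1+y)^2$, both between $0$ and $\min\{y,1\}$. We claim that

$$\mathbb E\varphi(W/b)=\int_0^\infty\varphi'(y)P(by)\,dy\sim P(b)\int_0^\infty\varphi'(y)\,y^{-\alpha}dy.$$

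Choose $\epsilon>0$ with $1<\alpha-\epsilon$ and $\alpha+\epsilon<2$. Potter's bound [2, Thm. 1.5.6] gives $t_0$ such that

$$P(by)/P(b)\le2\max\{y^{-\alpha-\epsilon},y^{-\alpha+\epsilon}\}\qquad\text{whenever }b,\,by\ge t_0.$$

Dominated convergence therefore applies on $y\ge t_0/b$. The remaining range contributes $O(b^{-2})=o(P(b))$, which proves the claim. The subtracted terms in Eq. 20 are $o(P(b))$ as well.

For $\varphi=\ell$, the limiting integral is the beta integral $\Gamma(\alpha-1)\Gamma(2-\alpha)$. For $\varphi=\ell_1$, first take $|\alpha|<1$ and differentiate

$$\int_0^\infty y^{-\alpha}(1+y)^{-c}\,dy=\frac{\Gamma(1-\alpha)\Gamma(c+\alpha-1)}{\Gamma(c)}$$

at $c=2$. This gives

$$\int_0^\infty y^{-\alpha}\frac{\log(1+y)}{(1+y)^2}\,dy=\Gamma(1-\alpha)\Gamma(1+\alpha)\big(\psi(2)-\psi(1+\alpha)\big).$$

Both sides are analytic for $-1<\operatorname{Re}\alpha<2$, the singularity at $1$ being removable. So the identity holds on that strip. Finally, $\Gamma(1-\alpha)\Gamma(1+\alpha)=-\alpha\,\Gamma(\alpha-1)\Gamma(2-\alpha)$. Hence $C_M/G_M\to\alpha(\psi(1+\alpha)-\psi(2))$, and the result follows from $K_M=G_M-C_M$. ∎

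#### A.2.1 Proofs of Lemmas

**Proof of Lemma 6.** Eq. 15 is the expectation of Taylor's formula at $1$ with integral remainder. The linear term has mean zero, and Tonelli's theorem applies to the remainder.

Let $\nu(dy)=\kappa_X(y)y^{-2}dy$. Taking $\varphi=-\log$ shows that $\nu$ has total mass $-\mathbb E\log X$. Taking $\varphi(y)=e^{-ty}$ shows that

$$L_X(t)=\int(ty)^2e^{-ty}\,\nu(dy).$$

For every $y>0$,

$$\int_0^\infty\big((ty)^2e^{-ty}\big)^k\frac{dt}t=\frac{(2k-1)!}{k^{2k}}.$$

The equality for $k=1$ follows from Tonelli's theorem. The inequality follows from Minkowski's integral inequality. ∎

**Proof of Lemma 7.** Let $d(a,u)=a\log(a/u)-a+u$. Then $\operatorname{Ent}Z=\min_{u>0}\mathbb E\,d(Z,u)$, attained at $u=\mathbb EZ$. The range of $F$ is an interval, so it contains $\mathbb EF(X)$. Hence

$$\operatorname{Ent}F(X)=\min_{y_0>0}\mathbb E\,d\big(F(X),F(y_0)\big),$$

and likewise for $f$. Moreover,

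$$d\big(F(w),F(y_0)\big)=\int_{y_0}^w\!\int_y^w\frac{F'(t)F'(y)}{F(y)}\,dt\,dy.$$

When $w<y_0$, both orientations reverse, so the right side is always the integral of the kernel over a triangle. Thus $d(F(w),F(y_0))\ge c\,d(f(w),f(y_0))$. Take expectations and minimize over $y_0$. ∎

**Proof of Lemma 8.** Since $\mathbb EW=1$, there is $\theta>0$ with $\mathbb Ee^{-\theta W}\le e^{-(1-\epsilon/2)\theta}$. Markov's inequality gives

$$\mathbb P\big(\Sigma_{n-j}<(1-\epsilon)n\big)\le e^{\theta j-\theta\epsilon n/2}.$$

For the second claim, let $n>N$. On the event $\Sigma_n\ge(1-\epsilon)n$, regularity gives $\Phi(\Sigma_n)\le(1-\epsilon)^{-3}\Phi(n)$. On its complement, $\Phi(\Sigma_n)\le\Phi(\Sigma_N)$ and $\Sigma_n-\Sigma_N<(1-\epsilon)n$. By independence,

$$\mathbb E\Phi(\Sigma_n)\le(1-\epsilon)^{-3}\Phi(n)+\mathbb E\Phi(\Sigma_N)\,e^{\theta N-\theta\epsilon n/2}.$$

Here $\mathbb E\Phi(\Sigma_N)<\infty$ because $G_N<\infty$. Since $\Phi(n)\ge\Phi(1)/n^3$, the last term is $o(\Phi(n))$. Let $\epsilon\to0$. ∎

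### A.3 Relationship of Decompositions

Eq. 4 comes from the chain rule, and both of its terms involve all $M$ samples. Eq. 5 is an instance of Csiszár's Pythagorean identity [6]. Its proof uses only that the $M$ marginals of $q_M$ average to $q$. It therefore shows that $r(\mathbf z_1)s(\mathbf z_2)\cdots s(\mathbf z_M)$ minimizes $\mathrm{KL}[\,\cdot\,\|p_M]$ among all joint laws with that property. These include the law produced by any rule that selects one of $M$ draws from $q$ and moves it to the front. By Thm. 1(b), the augmented divergence of NIS is within a second-order term of this minimum.

Le et al. [16] write $G_M$ as the divergence from $M$ independent draws of $q$ to a randomly permuted draw of $p_M$. Product approximations of such permutation mixtures are studied by Han and Niles-Weed [13]. The marginals of this mixture are $(1-\frac1M)q+\frac1M\pi$, so data processing gives $G_M\ge S_M/M$. Eq. 6 gains the full factor $M$.

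Finally, no finite function of $S_M$ alone bounds $G_M$ from above. Let $W=e^{-L}$ with probability $\epsilon$, and let it be constant otherwise. Then $S_M\le\mathbb E|W-1|\le2\epsilon$ for $M\ge2$, while $G_M\ge\epsilon^M\ell(e^{-L}-1)\to\infty$ as $L\to\infty$. The excess comes from batches in which every weight is small. Eq. 6 accounts for these batches through the looseness at half the sample size, and Eq. 7 through acceptance rates $V$ that are occasionally much larger than $1/M$.
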